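# Optimal Unpredictable Control Against Multi-Step Prediction: When Cantor Noise Is Optimal for Single-Output Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a noise-free linear system with scalar output, and an attacker who sees all past states and predicts the output $\tau$ steps ahead. We ask for the least linear-quadratic cost of holding the average probability of an $\alpha$-accurate prediction to $p$, over all randomized, nonlinear and history-dependent controllers. This cost is at least $\alpha^2(p^{-2}-1)/(3\lambda)$, where $\lambda$ is the top eigenvalue of a $\tau\times\tau$ matrix built from the closed-loop impulse response. Our main result decides when the bound is exact. It needs a condition on the top eigenvector, which holds for all nondegenerate plants when $\tau=2$, and for any $\tau$ when the impulse response is nonnegative and nondecreasing over the lag. The answer is arithmetic. The bound is exact as $p\to0$ if and only if the nonzero entries of the eigenvector are, up to signs and scale, powers of one integer whose exponents tile an interval of integers. The optimal controller is then asymptotically unique. If there are two or more nonzero entries, it is driven by independent noise with a Cantor distribution. For every lag, we also find the exact optimal cost on nonempty open sets of plants, at suitable arbitrarily small values of $p$.

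## 1 Introduction

An attacker who can forecast the output of a plant can intercept it. Qu, He, Li and Duan [1] proposed to defend a linear system by adding a random input. They measured the defense by the variance of the prediction error and by the probability that the error is small, and argued that the probability is the better guide to the noise distribution. Their design covers one step. They left open the trade-off between control performance and unpredictability over the whole horizon.

This paper studies that trade-off under the probability metric, for a scalar output and an arbitrary prediction lag $\tau$.

### 1.1 Motivations and Challenges

An interception takes time, so the attacker must usually predict several steps ahead. For $\tau=1$ the horizon problem splits into static problems, and uniform noise is optimal as $p\to0$. For $\tau\ge2$, each random move enters $\tau$ overlapping prediction errors.

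This causes two difficulties. First, the cheapest way to create variance makes each error a weighted sum of several moves, while the probability metric wants each error to be uniform. Second, the controller may change its noise distribution after every history, so an optimality proof cannot assume independent noise.

### 1.2 Key Idea and Contributions

We decompose the output into revisions of the attacker's forecast. Near the lower bound, the prediction error is a non-minimum-phase moving average of these revisions, and its conditional law is nearly uniform. Inverting this average one moment at a time shows that the revisions are nearly independent and identically distributed (i.i.d.). The uniform law must therefore split into scaled copies of a single law, and this happens only by interleaving digits.

The contributions are as follows.

- For every plant in our model, we bound the optimal cost from both sides. As $p\to0$ the bounds differ by a factor at most $6/\pi$, and this factor tends to one as $\tau\to\infty$ (Theorem 1).
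- Under a condition on one eigenvector (Assumption 1), we give a necessary and sufficient arithmetic condition, called resonance, for the lower bound to be exact (Theorem 2).
- Under the same assumption, every asymptotically optimal controller of a resonant plant approaches one explicit filter driven by i.i.d. noise. The noise has a Cantor law unless the eigenvector has only one nonzero entry (Theorem 3).
- For every lag, we obtain the exact optimal cost on open sets of plants at specified values of $p$. These sets include plants for which the lower bound is not attained (Theorem 4).

### 1.3 Related Works

#### 1.3.1 Unpredictability and privacy in control

The metric and the attack model come from [1] and its conference version [2]. Recent work computes the cost of differential privacy in linear-quadratic games [3] and optimizes evasion from a fixed guidance law [4]. Here the defender chooses the entire law of the input process, and the predictor responds optimally.

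#### 1.3.2 Evasion with a lag

Our problem is a quadratic-cost relative of Isaacs' aiming and evasion game [5]. That game was solved for lag two by Dubins and Karlin; see [6]. For lags three and four we know only of bounds and near-optimal strategies [7, 8]. It has a hard speed constraint, and our results do not settle it.

Grenander [9] solved a mean-square prediction game with a power constraint in terms of a largest eigenvalue. Our lower bound combines that idea with Lévy's concentration–variance inequality [10]. The main new results are Theorems 2–4.

#### 1.3.3 Factors of the uniform law

Lewis [11] classified the independent summands of a uniform variable; see also Gabardo and Lai [12]. We use this theorem, and elementary tiling arguments of the kind found in de Bruijn [13]. Independence is a hypothesis in the factorization theorem. Here it has to be deduced from optimality.

### 1.4 Organization

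Section 2 formulates the problem. Section 3 states the results, Section 4 gives examples, and Section 5 concludes. The theorems are proved in the appendices.

## 2 Preliminaries and Problem Formulation

### 2.1 System and Prediction Models

Consider
$$x(k+1)=Ax(k)+Bu(k),\qquad y(k)=Cx(k)\in\mathbb R,$$
with deterministic $x(0)$. Throughout, $(A,B)$ is stabilizable, $B$ has full column rank, and $CB\ne0$. The state and input dimensions are arbitrary. A *controller* is any random process $u$ with finite second moments. This includes every randomized feedback law that produces such inputs.

**Attack model.** Let $\mathcal F_k=\sigma(x(0),\dots,x(k))$, trivial for $k\le0$. The attacker knows the plant and the law of $u$, and observes the states exactly, as in condition $\mathrm C_1$ of [1]. Given a lag $\tau\ge1$ and an accuracy $\alpha>0$, the *hit rate* is
$$H(u)=\limsup_{N\to\infty}\frac1N\sum_{k=1}^N\ \sup_{\hat y}\ \mathbb P(|y(k)-\hat y|<\alpha),$$
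where $\hat y$ ranges over $\mathcal F_{k-\tau}$-measurable variables. For a real random variable $X$, put $h(X)=\sup_z\mathbb P(|X-z|<\alpha)$.

### 2.2 Cost and Unpredictable Control Model

Fix weights $Q,R\succ0$; a *plant* means the data $(A,B,C,Q,R)$. Let $P$ be the stabilizing solution of the discrete Riccati equation. Put $W=R+B^TPB$, $K=W^{-1}B^TPA$ and $A_K=A-BK$. The cost is
$$J(u)=\limsup_{N\to\infty}\frac1N\,\mathbb E\Big[\sum_{k<N}\big(x(k)^TQx(k)+u(k)^TRu(k)\big)+x(N)^TPx(N)\Big].$$
The terminal term charges for returning the plant to rest.

Let $v_k=W^{1/2}(u(k-1)+Kx(k-1))$, so that $\mathcal F_k=\sigma(v_1,\dots,v_k)$. Define the row vectors $g_j=CA_K^jBW^{-1/2}$. Completing squares and solving the state equation give
$$J(u)=\limsup_{N\to\infty}\frac1N\sum_{k=1}^N\mathbb E|v_k|^2,\qquad y(k)=CA_K^kx(0)+\sum_{j=0}^{k-1}g_jv_{k-j}.\tag{1}$$

Let $T$ be the block lower triangular matrix with $T_{ij}=g_{i-j}$ for $0\le j\le i<\tau$, and let $S=TT^T$. Since $g_0\neq0$, the $\tau\times\tau$ matrix $S$ is positive definite. Denote its largest eigenvalue by $\lambda$, and a corresponding unit eigenvector by $b=(b_0,\dots,b_{\tau-1})^T$.

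**Filtered noise.** Given $c\in\mathbb R^\tau$ and centered i.i.d. scalars $\xi_1,\xi_2,\dots$, with $\xi_k=0$ for $k\le0$, consider the controller
$$v_k=\sum_{j=0}^{\tau-1}a_j\xi_{k-j},\qquad (a_0;\dots;a_{\tau-1})=T^TS^{-1}c.\tag{2}$$
Then $y(k)$ equals $\sum_{j<\tau}c_j\xi_{k-j}$ plus a function of $\xi_1,\dots,\xi_{k-\tau}$. Hence
$$J=c^TS^{-1}c\ \mathbb E\xi_1^2,\qquad H\le h\Big(\sum_jc_j\xi_{j+1}\Big).\tag{3}$$

### 2.3 Problem of Interest

For $p\in(0,1]$, we study
$$\mathbf P:\qquad J^*(p)=\inf\{J(u):H(u)\le p\}.$$
The infimum is over all controllers, not only those of the form (2).

We write $V(p)=(p^{-2}-1)/3$ and $\Lambda_n=\{-(n-1),-(n-3),\dots,n-1\}$. The variable $U_n$ is uniform on $\Lambda_n$ and has variance $V(1/n)$. The variable $U$ is uniform on $[-1,1]$. Conditional expectation and conditional law given $\mathcal F_k$ are $\mathbb E_k$ and $\mathcal L_k$. The quadratic Wasserstein distance is $\mathcal W$; a variable used as its argument stands for its law.

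## 3 Optimal Unpredictable Control

### 3.1 Bounds for All Plants

Let $\kappa_\tau=\sup_p3\lambda p^2J^*(p)/\alpha^2$. By scaling, it does not depend on $\alpha$.

**Theorem 1.** *For every plant, lag and $p\in(0,1]$,*
$$\frac{\alpha^2}{3\lambda}\Big(\frac1{p^2}-1\Big)\le J^*(p)\le\kappa_\tau\frac{\alpha^2}{3\lambda p^2},\qquad 1\le\kappa_\tau\le\frac6\pi .$$
*Moreover $\kappa_1=1$, and for each fixed plant $\kappa_\tau\to1$ as $\tau\to\infty$.*

*Proof.* See Appendix A. ∎

### 3.2 Exactness of the Lower Bound

**Assumption 1.** The eigenvalue $\lambda$ is simple, $b_{\tau-1}\ne0$, and for every integer $l\ge1$ the polynomial $\sum_jb_j^lz^j$ has no zero in $|z|\ge1$.

**Proposition 1.** *Assumption 1 holds if $\tau=1$, or if $\tau=2$ and $g_1\ne0$. For any $\tau$, it holds if $0\le g_0\le g_1\le\dots\le g_{\tau-1}$ entrywise.*

*Proof.* The case $\tau=1$ is trivial. For $\tau=2$, let $\lambda_2$ be the other eigenvalue. Then $(\lambda-\lambda_2)(b_1^2-b_0^2)=S_{11}-S_{00}=|g_1|^2>0$, which suffices.

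In the last case $S$ has positive entries. By Perron's theorem, $\lambda$ is simple and we may take $b>0$. Put $a=T^Tb\ge0$. Since $Ta=\lambda b$,
$$\lambda(b_j-b_{j-1})=g_0a_j+\sum_{i<j}(g_{j-i}-g_{j-i-1})a_i\ge b_j|g_0|^2>0 .$$
Each polynomial thus has positive, strictly increasing coefficients, and the Eneström–Kakeya theorem applies. ∎

**Definition 1 (Resonance).** Put $\beta=\max_j|b_j|$. The vector $b$ is *$n$-resonant* if $n=q^M$ for integers $q\ge2$ and $M\ge1$, and there are sets $D,F$ of nonnegative integers such that:

- addition is a bijection from $D\times F$ onto $\{0,\dots,M-1\}$;
- the moduli of the nonzero entries of $b$, listed with multiplicity, are $\beta q^{-d}$, $d\in D$.

It is *resonant* if it is $n$-resonant for some $n$.

For such $b$, let $\chi_0,\chi_1,\dots$ be independent and uniform on $\Lambda_q$. Define the *digit laws*
$$\nu_n=\operatorname{law}\Big(\frac1\beta\sum_{f\in F}q^{M-1-f}\chi_f\Big),\qquad
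\nu_\infty=\operatorname{law}\Big(\frac1\beta\sum_{i\ge0}\sum_{f\in F}q^{-1-f-iM}\chi_{f+iM}\Big).$$
If the $X_j$ are i.i.d. with one of these laws, then $\sum_jb_jX_j$ fills each base-$q$ digit position exactly once. The digits are symmetric, so signs do not matter. Therefore
$$\sum_jb_jX_j\sim U_n\ \text{ under }\nu_n,\qquad \sum_jb_jX_j\sim U\ \text{ under }\nu_\infty.\tag{4}$$
If $|D|\ge2$, then $\nu_\infty$ is singular and continuous. Its support is a Cantor set of dimension $|F|/M=1/|D|$.

**Theorem 2.** *Suppose Assumption 1 holds.*

*(i) For an integer $n\ge2$,*
$$J^*(1/n)=\frac{\alpha^2(n^2-1)}{3\lambda}\quad\Longleftrightarrow\quad b\text{ is }n\text{-resonant}.$$
*In that case (2), with $c=b$ and $\xi_k/\alpha\sim\nu_n$, is optimal.*

*(ii) If $b$ is resonant, then $\kappa_\tau=1$. For every $p$, the controller (2) with $c=b$ and $p\xi_k/\alpha\sim\nu_\infty$ has $H\le p$ and $J=\alpha^2/(3\lambda p^2)$.*

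*(iii) If $b$ is not resonant, then $\liminf_{p\to0}p^2J^*(p)>\alpha^2/(3\lambda)$.*

*Proof.* See Appendix B. ∎

**Remark 1.** For one input, $\tau=2$ and $g_1\neq0$, the ratio $\rho=b_1/b_0$ solves $\rho-1/\rho=g_1/g_0$. The bound is therefore exact as $p\to0$ precisely when
$$|g_1/g_0|\in\{q-1/q:q=2,3,\dots\}.$$

### 3.3 Uniqueness of the Optimal Distribution

**Theorem 3.** *Suppose Assumption 1 holds and $b$ is resonant, and let $a=T^Tb/\lambda$. Take any sequence of controllers with $H(u)\le p$, where $p\to0$ and $p^2J(u)\to\alpha^2/(3\lambda)$. Each has an adapted scalar process $\xi_k$ such that, along the sequence,*
$$\limsup_{N\to\infty}\frac1N\sum_{k=1}^N\mathbb E\Big[\Big|\frac p\alpha v_k-\sum_ja_j\xi_{k-j}\Big|^2+\mathcal W^2\big(\mathcal L_{k-1}(\xi_k),\nu_\infty\big)\Big]\longrightarrow0 .$$

*Proof.* See Appendix B. ∎

Thus asymptotic optimality forces the linear filter, the independence of the noise from the past, and the digit law itself.

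### 3.4 Exact Solution on Open Sets of Plants

For $\tau\ge2$, a small change of the plant can destroy resonance. At a fixed hit rate, however, the same digit noise remains exactly optimal.

**Theorem 4.** *Let a plant with matrix $S_0$ satisfy Assumption 1. Suppose its eigenvector $b$ is $n$-resonant and has no zero entry. There is a neighborhood of $S_0$, depending on $n$, such that every plant whose matrix $S$ lies in it satisfies*
$$J^*(1/n)=\frac{\alpha^2(n^2-1)}3\;b^TS^{-1}b .$$
*The controller (2) with $c=b$ and $\xi_k/\alpha\sim\nu_n$ is optimal. Here $b$ and $\nu_n$ are those of $S_0$.*

*Proof.* See Appendix C. ∎

**Remark 2.** The matrix $S$ depends continuously on the plant, so these plants form an open set. The value exceeds the lower bound of Theorem 1 whenever $b$ is not a top eigenvector of $S$.

## 4 Examples with LQR Control

### 4.1 Second-Order Integrator

Take one axis of the mobile agent in [1], with $\tau=2$ and the following weights:
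$$A=\begin{bmatrix}1&1\\0&1\end{bmatrix},\quad B=\begin{bmatrix}1/2\\1\end{bmatrix},\quad C=\begin{bmatrix}1&0\end{bmatrix},\quad Q=\operatorname{diag}(16,1),\quad R=6 .$$
Direct calculation gives
$$P=\begin{bmatrix}28&10\\10&13\end{bmatrix},\quad W=36,\quad K=\begin{bmatrix}\tfrac23&\tfrac76\end{bmatrix},\quad g_0=\tfrac1{12},\quad g_1=\tfrac18 .$$
Hence $\lambda=1/36$ and $b=(1,2)^T/\sqrt5$, which is $4^L$-resonant for every $L\ge1$. By Theorem 2, $J^*(4^{-L})=12\alpha^2(16^L-1)$. An optimal controller is
$$u(k)=-Kx(k)+2\xi_{k+1}+\xi_k,\qquad \xi_k=\alpha\sum_{i=0}^{L-1}\pm4^i,$$
with independent fair signs.

The table compares designs tuned to hit rate $p$. Each entry is computed from the peak density of the prediction error.

| Input added to the LQR law | $\lim_{p\to0}p^2J/\alpha^2$ |
|---|---|
| White Laplace | $46.08$ |
| White Gaussian | $1152/(13\pi)\approx28.21$ |
| Gaussian, filtered by (2) with $c=b$ | $72/\pi\approx22.92$ |
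| White uniform | $64/3\approx21.33$ |
| Cantor, filtered by (2) with $c=b$ (optimal) | $\mathbf{12}$ |

For each fixed $L$, Theorem 4 shows that all sufficiently close plants have
$$J^*(4^{-L})=\frac{\alpha^2(16^L-1)}{15g_0^2}\Big(1+\big(2-g_1/g_0\big)^2\Big).$$

### 4.2 Arbitrary Lag

Fix $\tau,q\ge2$. Let $A$ be the lower shift on $\mathbb R^\tau$, let $B$ be the first unit vector, and take $Q=I$, $R=1$. Then $K=0$, and $C$ can be chosen so that $g_0=1$ and $g_j=(q^2-1)q^{j-2}$ for $1\le j<\tau$. Proposition 1 gives Assumption 1.

The $g_j$ are the first Taylor coefficients of $(1-z/q)/(1-qz)$, so $T$ maps $(q^{-j})_j$ to $(q^j)_j$. Reversing the coordinates shows that $T^T$ maps $(q^j)_j$ to $q^{2\tau-2}(q^{-j})_j$. By Perron's theorem, $b_j\propto q^j$.

This vector is $q^{\tau L}$-resonant for every $L\geq 1$, with $D=\{0,\dots,\tau-1\}$ and $F=\{0,\tau,\dots,(L-1)\tau\}$. The limiting optimal noise has dimension $1/\tau$. For each $\tau,q,L$, Theorem 4 solves $\mathbf P$ at $p=q^{-\tau L}$ on a nonempty open set of plants.

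## 5 Conclusion

For noise-free plants with scalar output that satisfy Assumption 1, an arithmetic property of one eigenvector decides whether the lower bound on the cost of unpredictability is exact. When it is, optimality forces a digit noise. If the eigenvector has no zero entry, the finite digit noise remains exactly optimal for nearby plants.

At a general nonresonant plant and a fixed lag, we have bounds but no exact value. We also do not know whether Assumption 1 can be weakened. Vector outputs and noisy measurements remain open.

## Appendix A. Proof of Theorem 1

In all appendices we scale to $\alpha=1$ and consider only controllers with $J<\infty$. The symbol $\lesssim$ hides constants that do not depend on the controller or on $p$, except through a fixed integer $n$.

**Time averages.** Fix an ultrafilter converging to $1$ from below. If $\sum_{k\le N}\mathbb E|Z_k|=O(N)$, let
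$$\langle Z_k\rangle=\lim_{t\uparrow1}\,(1-t)\sum_{k\ge1}t^k\,\mathbb EZ_k$$
along it, and put $\|Z_k\|_s=\langle|Z_k|^s\rangle^{1/s}$ for $s=1,2$. This average is linear, positive and shift invariant.

For $Z_k\ge0$ it is at most $\limsup N^{-1}\sum_{k\le N}\mathbb EZ_k$. Conversely, taking $t=1-1/N$ shows that this upper limit is at most three times the supremum of $\langle Z_k\rangle$ over ultrafilters. No constant below depends on the ultrafilter.

**Forecast revisions.** For $0\le j<\tau$, define
$$d_k^j=(\mathbb E_k-\mathbb E_{k-1})y(k+j),\qquad w_k^j=(\mathbb E_k-\mathbb E_{k-1})v_{k+j},$$
and stack them into vectors $d_k,w_k$, set to zero for $k\le0$. By (1), $d_k=Tw_k$, and so $|w_k|^2\ge d_k^TS^{-1}d_k$. The error of the conditional mean is
$$\varepsilon_k=y(k)-\mathbb E_{k-\tau}y(k)=\sum_jd_{k-j}^j .$$
Martingale differences at different times are orthogonal. In particular, $\mathbb E|v_k|^2\ge\sum_j\mathbb E|w_{k-j}^j|^2$.

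Let $h_k$ be the value of $h$ at the law $\mathcal L_{k-\tau}(\varepsilon_k)$. The supremum defining $h$ may be restricted to rational centers, so the attacker can approach it measurably. We obtain
$$J\ge\|v_k\|_2^2\ge\langle d_k^TS^{-1}d_k\rangle,\qquad\|\varepsilon_k\|_2=\|d_k\|_2,\qquad H\ge\langle h_k\rangle.\tag{5}$$

We need two stable forms of Lévy's inequality.

**Lemma 1.** *Let $X$ be centered with finite variance, and let $h=h(X)$.*

*(a) Put $\Delta=\mathbb EX^2-V(p)+\frac2{3p^3}(h-p)$. Then $\Delta\ge0$ and $\mathcal W^2(X,U/p)\le1+3\Delta$.*

*(b) Fix $n\ge2$ and put $\delta=\mathbb EX^2-V(1/n)+\frac23n(n^2-1)(h-1/n)$. Let $[x]$ be a nearest point of $\Lambda_n$ to $x$. Then $\mathbb E(X-[X])^2\le\delta$, and for each $j\in\Lambda_n$,*
$$|\mathbb P([X]=j)-1/n|\lesssim\delta,\qquad\big|\mathbb E\big((X-j)1_{[X]=j}\big)\big|\lesssim\delta.$$
*Consequently $\mathcal W^2(X,U_n)\lesssim\delta$.*

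*Proof.* (a) Add an independent copy of $U$ to $X$. The sum has density at most $h/2$, so its quantile function increases at rate at least $2/h$. It therefore has the law of $U/h+\phi(U)$ with $\phi$ nondecreasing. Since $\mathbb E\,U\phi(U)\ge0$,
$$\mathbb EX^2+\tfrac13\ge\tfrac1{3h^2}+\mathbb E\phi(U)^2 .$$
The identity $h^{-2}-p^{-2}+2(h-p)/p^3=(1/h-1/p)^2(1+2h/p)$ now gives
$$\Delta\ge\mathbb E\phi(U)^2+\tfrac13(1/h-1/p)^2.$$
Apply the triangle inequality along $X$, $X+U$, $U/h$, $U/p$.

(b) Let $\omega(z)=2i(n-i)$ between the $i$th and $(i+1)$th points of $\Lambda_n$, and $\omega=0$ elsewhere. Then $\int\omega=\frac23n(n^2-1)$, and
$$\int_{x-1}^{x+1}\omega(z)\,dz=\big(n^2-1-x^2+(x-[x])^2\big)_+ .$$
Indeed, both sides are continuous, vanish for $|x|\ge n$, and have piecewise derivative $-2[x]$ on $(-n,n)$. Taking expectations yields
$$\mathbb E(X-[X])^2+\int\omega(z)\big(h-\mathbb P(|X-z|<1)\big)\,dz\le\delta,\tag{6}$$
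with a nonnegative integrand.

Put $p_j=\mathbb P([X]=j)$ and $t_j=\mathbb E((X-j)1_{[X]=j})$. If $|z-j|<1/2$, the events $|X-z|<1$ and $[X]=j$ agree unless $|X-[X]|\ge1/2$. The exception has probability at most $4\delta$. Use (6) on an interval of such $z$ of length $1/2$ on which $\omega\ge2$. This gives $|h-p_j|\le5\delta$, and hence $|p_j-1/n|\le10\delta$.

For adjacent points $j,j+2$, the function $\int_j^{j+2}1_{|x-z|<1}\,dz$ differs by at most $(x-[x])^2$ from
$$(1+x-j)1_{[x]=j}+\big(1-(x-j-2)\big)1_{[x]=j+2}.$$
By (6), $|2h-p_j-p_{j+2}-t_j+t_{j+2}|\lesssim\delta$. Thus $|t_j-t_{j+2}|\lesssim\delta$. Centering gives $|\sum t_j|=|\sum jp_j|\lesssim\delta$, so each $|t_j|\lesssim\delta$. The Wasserstein bound follows by passing through $[X]$. ∎

Let $\Delta_k,\delta_k$ be these deficits for the law $\mathcal L_{k-\tau}(\varepsilon_k)$. By (5),
$$\|\varepsilon_k\|_2^2\ge V(p)+\langle\Delta_k\rangle\ \text{ if }H\le p,\qquad\|\varepsilon_k\|_2^2\ge V(1/n)+\langle\delta_k\rangle\ \text{ if }H\le1/n.\tag{7}$$

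**The bounds.** By (5), $\lambda J\ge\|\varepsilon_k\|_2^2$. Then (7) proves the lower bound, and hence $\kappa_\tau\ge1$. In (3), take $c=b$ and Gaussian noise of variance $2/(\pi p^2)$. This gives $\kappa_\tau\le6/\pi$. For $\tau=1$, the noise $U/p$ gives $\kappa_1=1$.

**Long lags.** Put $\hat g(\omega)=\sum_{j\ge0}g_je^{-\mathrm ij\omega}$ and $\hat\lambda=\max_\omega|\hat g(\omega)|^2$. Since $T$ is a compression of convolution by $g$, we have $\lambda\le\hat\lambda$.

Choose a complex unit vector $\vartheta$ and a frequency $\omega$ with $|\hat g(\omega)\vartheta|^2$ arbitrarily close to $\hat\lambda$. By making $g_0\vartheta\ne0$ and avoiding countably many frequencies, we can ensure that no partial sum $G_t=\sum_{j<t}g_j\vartheta e^{-\mathrm ij\omega}$, $t\geq1$, vanishes.

Let $Z\in\mathbb C$ consist of the first two coordinates of a uniform point on the unit sphere of $\mathbb R^3$. By Archimedes' theorem, $\operatorname{Re}(Zz)\sim|z|U$ for every complex $z$. Split time into blocks of length $\tau$, draw a new $Z$ in each block, and use $v_k=\rho\operatorname{Re}(Z\vartheta e^{\mathrm ik\omega})$.

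Then $J=\rho^2/3$, and the hit probability at the $t$th time of a block is at most $1/(\rho|G_t|)$. Choosing $\rho=(p\tau)^{-1}\sum_{t=1}^\tau|G_t|^{-1}$ gives
$$\kappa_\tau\le\hat\lambda\Big(\frac1\tau\sum_{t=1}^\tau\frac1{|G_t|}\Big)^2\longrightarrow\frac{\hat\lambda}{|\hat g(\omega)\vartheta|^2}.$$
Hence $\kappa_\tau\to1$. ∎

## Appendix B. Proofs of Theorems 2 and 3

### B.1 Optimality forces independence

Let $b$ satisfy Assumption 1, and let $\mu$ be a compactly supported law with moments $\mu_l$. Define $m_0=1$ and $m_1,m_2,\dots$ by
$$\sum_{i_0+\dots+i_{\tau-1}=l}\binom l{i_0,\dots,i_{\tau-1}}\prod_jb_j^{i_j}m_{i_j}=\mu_l.\tag{8}$$
This determines $m_l$, because its coefficient $\sum_jb_j^l$ is nonzero. In particular, at most one compactly supported law $\nu$ has $\sum_jb_jX_j\sim\mu$ for i.i.d. $X_j\sim\nu$. If it exists, its moments are the $m_l$.

**Lemma 2.** *Let $\xi_k$ be adapted with $|\xi_k|\le M_0$, and put $Z_k=\sum_jb_j\xi_{k-j}$. Let $s\in\{1,2\}$, and suppose $\|\mathbb E_{k-\tau}Z_k^l-\mu_l\|_s\le\eta$ for all $l\le L$. Then, for $l,i_1,\dots,i_\tau\le L$,*
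$$\|\mathbb E_{k-1}\xi_k^l-m_l\|_s\lesssim\eta,\qquad\Big\|\mathbb E_k\prod_{j=1}^\tau\xi_{k+j}^{i_j}-\prod_{j=1}^\tau m_{i_j}\Big\|_s\lesssim\eta.$$
*The constants depend only on $b,\mu,M_0,L$.*

*Proof.* The first estimate, up to a given order, implies the second for exponents up to that order. To see this, condition on the past of the latest factor, replace that factor by its $m_i$, and repeat. Each replacement costs $O(\eta)$, because the other factors are bounded and conditional expectation is a contraction.

We prove the first estimate by induction on $l$. Put $\zeta_k=\xi_k^l-m_l$ and $\zeta'_k=\sum_jb_j^l\zeta_{k-j}$. Every mixed monomial in $Z_k^l$ has all its exponents below $l$. The induction hypothesis and (8) therefore give $\|\mathbb E_{k-\tau}\zeta'_k\|_s\lesssim\eta$. For $l=1$ there are no mixed monomials, and this holds directly.

By Assumption 1, $\sum_jb_j^lz^{\tau-1-j}$ has no zero in the closed unit disc. Its reciprocal is a series $\sum_{i\ge0}\psi_iz^i$ with geometrically decaying coefficients. The forward shift preserves $\|\cdot\|_s$, so
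$$\zeta_k=\sum_{i\ge0}\psi_i\,\zeta'_{k+\tau-1+i},\tag{9}$$
with convergence in this seminorm. Apply $\mathbb E_{k-1}=\mathbb E_{k-1}\mathbb E_{k-1+i}$ to the $i$th term. This yields
$$\|\mathbb E_{k-1}\zeta_k\|_s\le\sum_i|\psi_i|\ \|\mathbb E_{k-\tau}\zeta'_k\|_s\lesssim\eta .\qquad∎$$

**Lemma 3.** *Let $e_k$ be adapted with $\sum_{k\le N}\mathbb Ee_k^2=O(N)$. Put $Y_k=\sum_jb_je_{k-j}$ and $\eta=\|\mathcal W(\mathcal L_{k-\tau}(Y_k),\mu)\|_2$.*

*(a) There is $M_0=M_0(b,\mu)$ such that the projection $\xi_k$ of $e_k$ onto $[-M_0,M_0]$ satisfies $\|e_k-\xi_k\|_2\lesssim\eta$. The conclusions of Lemma 2 hold for $\xi_k$ with $s=2$ and any fixed $L$.*

*(b) Suppose such processes exist with arbitrarily small $\eta$. Then there is a compactly supported law $\nu$ with $\sum_jb_jX_j\sim\mu$ for i.i.d. $X_j\sim\nu$. For every $\epsilon>0$ there is $C_\epsilon$ such that all such processes satisfy*
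$$\|\mathcal W(\mathcal L_{k-1}(e_k),\nu)\|_2^2\le\epsilon+C_\epsilon\eta^2.$$

*Proof.* (a) Let $[-\rho,\rho]$ contain the support of $\mu$. Projecting $Y_k$ onto this interval changes it by at most $\eta$ in $\|\cdot\|_2$. As in (9) with $l=1$, we have $e_k=\sum_i\psi_iY_{k+\tau-1+i}$. Taking $M_0=\rho\sum|\psi_i|$ gives $\|e_k-\xi_k\|_2\le\eta\sum|\psi_i|$.

It follows that $\|\mathcal W(\mathcal L_{k-\tau}(Z_k),\mu)\|_2\lesssim\eta$. On a bounded interval each moment is Lipschitz in $\mathcal W$, so Lemma 2 applies.

(b) The functionals $f\mapsto\langle f(\xi_k)\rangle$ on $C[-M_0,M_0]$ are probability laws. By (a), their moments tend to $m_l$ as $\eta\to0$. Let $\nu$ be a weak limit. Then (8) gives $\sum_jb_jX_j\sim\mu$.

The laws on $[-M_0,M_0]$ form a compact space and are determined by their moments. So for each $\epsilon$ there are $L$ and $C$ such that every such law $\nu'$ satisfies
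$$\mathcal W^2(\nu',\nu)\le\frac\epsilon2+C\sum_{l\le L}\Big(\int x^l\,d\nu'-m_l\Big)^2.$$
Apply this to $\mathcal L_{k-1}(\xi_k)$ and use (a). ∎

### B.2 Independence forces resonance

Write $\operatorname{sinc}t=\sin(\pi t)/(\pi t)$ and $\mathbb N=\{1,2,\dots\}$, with the conventions $\operatorname{sinc}(t/\infty)=1$ and $\infty\mathbb N=\emptyset$. We use the following result in its characteristic-function form.

**Factorization theorem** ([11]; [12, Theorem 2.2]). *Suppose two independent variables have a sum uniform on $[-\pi,\pi]$. There is a strictly increasing chain of integers $1=N_0\mid N_1\mid\cdots$, either infinite or terminated by $\infty$, with the following property. Up to translations and order, the characteristic functions of the two variables are the products of $\operatorname{sinc}(t/N_i)/\operatorname{sinc}(t/N_{i+1})$ over even $i$ and over odd $i$.*

Call $a\mathbb N\setminus a'\mathbb N$, where $a\mid a'$ and $a<a'\le\infty$, the *shell* $(a,a')$. By the theorem, the positive zeros of either characteristic function form a disjoint union of shells.

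**Lemma 4.** *Let the $X_j$ be i.i.d. and bounded. If $\sum_jb_jX_j\sim U_n$ with $n\geq2$, then $b$ is $n$-resonant. If $\sum_jb_jX_j\sim U$, then $b$ is resonant.*

*Proof.* Discard the zero entries of $b$. If one entry remains, take $D=F=\{0\}$ and $M=1$. Otherwise, write $n=\infty$ in the continuous case, and rescale so that the sum has characteristic function $\operatorname{sinc}t/\operatorname{sinc}(t/n)$. Its positive zeros are simple and form the set $\mathbb N\setminus n\mathbb N$.

*From zeros to a tiling.* Adding an independent uniform variable on $[-\pi/n,\pi/n]$ makes the sum uniform on $[-\pi,\pi]$. So the factorization theorem applies to a summand with $|b_j|=\beta$. Let $\mathcal Z$ be the set of positive zeros of its characteristic function, and put $n_j=\beta/|b_j|$.

The characteristic functions are entire, so the sets $n_j\mathcal Z$ partition $\mathbb N\setminus n\mathbb N$. Hence $1\in\mathcal Z$, and the $n_j$ are distinct integers.

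Thus $\mathbb N\setminus n\mathbb N$ is partitioned into dilates of the shells of $\mathcal Z$. The shell containing $1$ has the form $(1,a_1)$. The least uncovered number, if any, is $a_1$, so its shell has the form $(a_1,a_2)$. Continuing exhausts all shells. The corresponding intervals $[\log a,\log a')$ therefore partition $[0,\log n)$.

Take logarithms to base $q$, the least $n_j$ exceeding $1$. Put $D=\{\log_qn_j\}$ and $M=\log_qn$, and let $I$ be the union of the intervals belonging to $\mathcal Z$. The translates $I+d$, $d\in D$, partition $[0,M)$. Also $0,1\in D$ and $[0,1)\subset I$.

*The tiling is integral.* We show by induction on $i\ge1$ that $D\cap[0,i)\subset\mathbb Z$, and that $I\cap[0,i)$ is a union of cells $[f,f+1)$ with integer $f$. The case $i=1$ is clear.

For the step, each translate $I+d$ with $0<d\le i$ either contains or misses $[i,i+1)$. If one contains it, or if $i\ge M$, then $I$ misses this cell and $D$ misses its interior.

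Otherwise $i\in I$. Then $i+1\in I+1$, so $i+1<M$. An element $d\in D\cap(i,i+1)$ would also give $i+1\in I+d$, contradicting disjointness. So there is none, and the cell lies in $I$. This completes the induction.

Hence $I=F+[0,1)$ for a set $F$ of integers. For finite $n$, this proves the lemma.

*The case $n=\infty$.* Now $\sum_{d\in D}1_F(i-d)=1$ for all $i\ge0$. Let $d^*=\max D$, and consider the window $(1_F(i-d^*),\dots,1_F(i-1))$. The identity determines the window at $i+1$ from the window at $i$, and conversely. There are finitely many windows, so the zero window at $i=0$ recurs at some $M'\ge1$. The sets $D$ and $F\cap[0,M')$ then show that $b$ is $q^{M'}$-resonant. ∎

### B.3 Proof of Theorem 2

Since $|b|=1$, (4) shows that $\nu_n$ and $\nu_\infty$ have variances $V(1/n)$ and $1/3$. Sufficiency in (i), and all of (ii), follow from (3), (4) and Theorem 1.

For necessity, take a controller with $H\le p$, and put $\mathcal E=\lambda J-V(p)$. Decompose
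$$d_k=be_k+r_k,\qquad e_k=b^Td_k,\qquad Y_k=\sum_jb_je_{k-j}.\tag{10}$$
Orthogonality gives
$$\|\varepsilon_k-Y_k\|_2=\|r_k\|_2,\qquad\|e_k\|_2^2=\|\varepsilon_k\|_2^2-\|r_k\|_2^2.\tag{11}$$
Since $\lambda$ is simple, $\lambda d_k^TS^{-1}d_k\ge|d_k|^2+c_0|r_k|^2$ for some $c_0>0$. By (5) and (7),
$$\mathcal E\ge\langle\Delta_k\rangle+c_0\|r_k\|_2^2.\tag{12}$$
When $p=1/n$, the same holds with $\delta_k$ in place of $\Delta_k$.

If equality holds in (i), there are controllers with $H\le1/n$ and $\mathcal E\to0$. Lemma 1(b), (11) and (12) give
$$\|\mathcal W(\mathcal L_{k-\tau}(Y_k),U_n)\|_2^2\lesssim\mathcal E.$$
By Lemmas 3(b) and 4, $b$ is $n$-resonant.

If the strict inequality in (iii) fails, there are controllers with $p\to0$ and $p^2\mathcal E\to0$. Lemma 1(a), (11) and (12) give
$$\|\mathcal W(\mathcal L_{k-\tau}(pY_k),U)\|_2^2\lesssim p^2(1+\mathcal E)\to0.\tag{13}$$
Apply Lemma 3(b) to $pe_k$. By Lemma 4, $b$ is resonant. ∎

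### B.4 Proof of Theorem 3

Take $\xi_k=pe_k$. The hypotheses give $p^2\mathcal E\to0$, so (13) holds. By (4) and the uniqueness noted after (8), the law in Lemma 3(b) is $\nu_\infty$. This handles the Wasserstein term.

Since $e_k$ is a martingale difference,
$$\Big\langle v_k^T\sum_ja_je_{k-j}\Big\rangle=\langle e_k\,a^Tw_k\rangle=\frac{\|e_k\|_2^2}\lambda=\Big\|\sum_ja_je_{k-j}\Big\|_2^2 .$$
Therefore, by (7), (11) and (12),
$$\lambda\Big\|v_k-\sum_ja_je_{k-j}\Big\|_2^2=\lambda\|v_k\|_2^2-\|e_k\|_2^2\le\mathcal E+\|r_k\|_2^2\lesssim\mathcal E .$$
Multiply by $p^2$. All bounds are uniform in the ultrafilter, so they also control the upper time average in the theorem. ∎

## Appendix C. Proof of Theorem 4

The upper bound follows from (3) and (4). For the lower bound, take any controller of the perturbed plant with $H\le1/n$. Use the decomposition (10) with the eigenvector $b$ of $S_0$; the identities (11) still hold. Put
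$$\Theta=\langle\delta_k\rangle+\|r_k\|_2^2 .$$
We will prove the linear estimate
$$|\langle e_kr_k\rangle|\lesssim\Theta,\tag{14}$$
with a constant depending only on $b$ and $n$. The square-root bound from the Cauchy–Schwarz inequality would not suffice.

**Step 1: rounding to a finite set.** By Lemma 1(b) and (11), Lemma 3(a) applies with $\mu$ the law of $U_n$ and $\eta^2\lesssim\Theta$. The $m_l$ are the moments of $\nu_n$. Let $\xi_k$ be the resulting bounded process, and $Z_k=\sum_jb_j\xi_{k-j}$. Then $\|Z_k-[\varepsilon_k]\|_2^2\lesssim\Theta$.

With i.i.d. $X_j\sim\nu_n$, define the polynomials
$$\Psi(x)=\prod_{j\in\Lambda_n}(x-j),\qquad\Phi(x)=\mathbb E\,\Psi\Big(b_{\tau-1}x+\sum_{j<\tau-1}b_jX_j\Big).$$
Since $Z_k$ is bounded and $\Psi([\varepsilon_k])=0$, we have $\|\Psi(Z_k)\|_2^2\lesssim\Theta$. Expanding in monomials and using Lemma 2 gives
$$\|\mathbb E_k\Psi(Z_{k+\tau-1})-\Phi(\xi_k)\|_2^2\lesssim\Theta .$$
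Hence $\|\Phi(\xi_k)\|_2^2\lesssim\Theta$.

The polynomial $\Phi$ has degree $n$. Its real zero set $\Gamma$ is finite, and by (4) it contains the support $\Xi$ of $\nu_n$. Let $\gamma_k$ be a nearest point of $\Gamma$ to $\xi_k$. For each fixed $\epsilon>0$, Markov's inequality gives $\langle1_{|\xi_k-\gamma_k|>\epsilon}\rangle\lesssim\Theta$.

Put $Z'_k=\sum_jb_j\gamma_{k-j}$. Both $Z'_k$ and $[\varepsilon_k]$ take values in fixed finite sets. For a small fixed $\epsilon$, they are therefore equal unless $|Z_k-[\varepsilon_k]|$ or some $|\xi_{k-j}-\gamma_{k-j}|$ exceeds $\epsilon$. Thus
$$\langle1_{Z'_k\ne[\varepsilon_k]}\rangle\lesssim\Theta.\tag{15}$$

**Step 2: the rounded process has almost the digit law.** Lemma 1(b) and (15) give $\|\mathbb E_{k-\tau}(Z'_k)^l-\mu_l\|_1\lesssim\Theta$ for $l\le|\Gamma|$. Apply Lemma 2 to $\gamma_k$, this time with $s=1$:
$$\|\mathbb E_{k-1}\gamma_k^l-m_l\|_1\lesssim\Theta,\qquad l\le|\Gamma|.$$
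On $\Gamma$, the indicator of $\Gamma\setminus\Xi$ agrees with a polynomial of degree below $|\Gamma|$, whose $\nu_n$-mean is zero. Also $m_1=0$. With $t_k=\mathbb E_{k-1}\gamma_k$, which is bounded, we conclude that
$$\langle1_{\gamma_k\notin\Xi}\rangle+\|t_k\|_1+\|t_k\|_2^2\lesssim\Theta.\tag{16}$$

**Step 3: decoding the digits.** No entry of $b$ is zero, so $|\Xi|^\tau=q^{|F||D|}=n$. By (4), the map $(x_j)\mapsto\sum_jb_jx_j$ is then a bijection from $\Xi^\tau$ onto $\Lambda_n$. Let $f_j$ be the coordinates of its inverse.

By (15) and (16), there are events $\mathcal B_k$ with $\langle1_{\mathcal B_k}\rangle\lesssim\Theta$, outside which $Z'_k=[\varepsilon_k]$ and $\gamma_{k-j}=f_j([\varepsilon_k])$ for all $j$. Put $\sigma_k=\varepsilon_k-Z'_k$. Pointwise,
$$\sigma_k^2+\big|\gamma_{k-j}\sigma_k-f_j([\varepsilon_k])(\varepsilon_k-[\varepsilon_k])\big|\lesssim1_{\mathcal B_k}+(\varepsilon_k-[\varepsilon_k])^2 .$$
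Lemma 1(b) gives $|\langle f_j([\varepsilon_k])(\varepsilon_k-[\varepsilon_k])\rangle|\lesssim\Theta$. Hence
$$\|\sigma_k\|_2^2\lesssim\Theta,\qquad|\langle\gamma_{k-j}\sigma_k\rangle|\lesssim\Theta .$$
By (16) and the Cauchy–Schwarz inequality, both bounds also hold for
$$\tilde\gamma_k=\gamma_k-t_k,\qquad\tilde\sigma_k=\sigma_k+\sum_jb_jt_{k-j}.$$

Now $\tilde\gamma_k$ and $z_k=d_k-b\tilde\gamma_k$ are martingale differences, and $\tilde\sigma_k=\sum_jz_{k-j}^j$. Orthogonality gives
$$\|z_k\|_2^2=\|\tilde\sigma_k\|_2^2\lesssim\Theta,\qquad|\langle\tilde\gamma_kz_k^j\rangle|=|\langle\tilde\gamma_{k-j}\tilde\sigma_k\rangle|\lesssim\Theta .$$
Since $e_k=\tilde\gamma_k+b^Tz_k$ and $r_k=(I-bb^T)z_k$, this proves (14).

**Step 4: comparing costs.** Put $\theta=b^TS^{-1}b$. Combine (5), (7) and (11), and use $b^TS_0^{-1}r_k=0$. The result is
$$J-\theta V(1/n)\ge\theta\langle\delta_k\rangle+\langle r_k^T(S^{-1}-\theta I)r_k\rangle+2b^T(S^{-1}-S_0^{-1})\langle e_kr_k\rangle .$$
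At $S=S_0$, the form $S^{-1}-\theta I$ is positive definite on $b^\perp$, because the top eigenvalue is simple. So on a neighborhood of $S_0$ the first two terms sum to at least $c_1\Theta$, with a fixed $c_1>0$.

By (14), the last term has modulus at most $C_1\|S^{-1}-S_0^{-1}\|\,\Theta$, with $C_1$ depending only on $b$ and $n$. On a smaller neighborhood, the right side is therefore nonnegative for every controller with $H\le1/n$. ∎

## References

[1] C. Qu, J. He, J. Li and X. Duan. Optimal unpredictable control for linear systems. arXiv:2508.14686, 2025.

[2] J. Li, J. He, Y. Li and X. Guan. Unpredictable trajectory design for mobile agents. In *American Control Conference*, pages 1471–1476, 2020.

[3] C.-Y. Chiu and M. Hale. The cost of differential privacy in linear-quadratic dynamic games. arXiv:2610.07238, 2026.

[4] L. Mudrik and Y. Oshman. Bang-bang evasion: Its stochastic optimality and a terminal-set-based implementation. arXiv:2511.21633, 2025.

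[5] R. Isaacs. The problem of aiming and evasion. *Naval Research Logistics Quarterly*, 2:47–67, 1955.

[6] T. S. Ferguson. On discrete evasion games with a two-move information lag. In *Fifth Berkeley Symposium on Mathematical Statistics and Probability*, volume 1, 1967.

[7] A. R. Washburn. *An Introduction to Evasion Games*. Report NPS55WS71091A, Naval Postgraduate School, 1971.

[8] S. W. Goodson. *Near-Optimal Finite Solutions to the Three and Four Step Discrete Evasion Games*. Master's thesis, Naval Postgraduate School, 1983.

[9] U. Grenander. A prediction problem in game theory. *Arkiv för Matematik*, 3:371–379, 1957.

[10] P. Lévy. *Théorie de l'addition des variables aléatoires*. Gauthier-Villars, 1937.

[11] T. Lewis. The factorization of the rectangular distribution. *Journal of Applied Probability*, 4:529–542, 1967.

[12] J.-P. Gabardo and C.-K. Lai. Spectral measures associated with the factorization of the Lebesgue measure on a set via convolution. *Journal of Fourier Analysis and Applications*, 20:453–475, 2014. arXiv:1311.2209.

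[13] N. G. de Bruijn. On number systems. *Nieuw Archief voor Wiskunde* (3), 4:15–17, 1956.
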